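# THE RATES OF ONLINE KERNEL CALIBRATION: A GAP THEOREM AND A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Defensive forecasting keeps the online calibration error of every continuous kernel at $O(\sqrt T)$. Recent work showed that this is tight when some test has a stable sign change, found kernels with rates $\Theta(\log T)$ and $\Theta(1)$, and asked for a classification of the possible rates. We answer this question. Our main result is a *gap theorem*: a smooth kernel, of any rank, either has a stable sign change and rate $\Theta(\sqrt T)$, or has rate at most $T^{1/5+o(1)}$. In the second case, if the kernel has a positive test, a one-round convex feasibility problem determines the rate up to a factor $T^{o(1)}$. The exponents of smooth kernels are exactly $[0,1/5]\cup\{1/2\}$, whereas continuous kernels attain all of $[0,1/2]$. For analytic finite-rank kernels with a positive test, we determine the rate up to constants: it is $1$, $\sqrt{\log T}$, $\log T$ or $\sqrt T$, according to an explicit geometric criterion. Finally, some universal kernels have rate $(\log T)^{1/2+o(1)}$, and none has rate below $\sqrt{\log T}$.

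## 1 INTRODUCTION

A forecaster issues probabilities $p_t\in[0,1]$ for adversarial outcomes $y_t\in\{0,1\}$. Kernel calibration (Vovk, 2007; Kumar et al., 2018) audits these forecasts with the unit ball of a reproducing kernel Hilbert space (RKHS) $\mathcal H$. If $K$ is the kernel and $\phi(p)=K(p,\cdot)$, the error after $T$ rounds is the norm of

$$\mathbf S_T=\sum_{t=1}^T (y_t-p_t)\phi(p_t).\tag{1}$$

We ask how the minimax expected error $V_T$ grows with $T$ for a fixed kernel.

**The classification problem.** Vovk (2007) proved $V_T=O(\sqrt T)$ for every continuous kernel. Anonymous (2026) proved matching lower bounds by a two-test principle, in particular when $\mathcal H$ contains a test that crosses zero once and transversally. That paper also exhibits bounded and logarithmic rates, and classifies the cosine kernels and some rank-two families. Its main open question is which rates are possible and what geometry causes them. No converse to its square-root criterion was known beyond those families, and no rate other than $1$, $\log T$ and $\sqrt T$ was known to occur.

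**Why a converse is difficult.** The known fast forecasters use exact linear relations among finitely many features. A general kernel may have only approximate relations, and the randomization needed to use them creates noise of its own. Nature can also move its outcome mean, which matters greatly. For Lipschitz tests, a fixed mean with early stopping gave the lower bound $T^{1/3}$ (Qiao & Zheng, 2024), while a moving mean gives $\sqrt T$ (Anonymous, 2026; Ji & Gu, 2026).

**Contribution I: A one-round formula for the rate.** We introduce *balanced* forecast laws, which have small bias and enough drift to correct their own noise. They define a quantity $R_T$ that captures what Nature can force with a fixed mean (Section 2). Our main technical result is that, for a smooth kernel without a stable sign change, $V_T\le T^{o(1)}R_T$. For smooth kernels with a positive test, two adversaries therefore suffice up to a factor $T^{o(1)}$: the two-test adversary, and i.i.d. outcomes with early stopping.

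**Contribution II: The possible rates.**

1. *A gap between $T^{1/5}$ and $\sqrt T$* (Section 3). For smooth kernels, a stable sign change is necessary and sufficient for the rate $\sqrt T$. Without one the exponent is at most $1/5$, and every exponent up to $1/5$ occurs. The gap disappears if the kernel is only continuous.

2. *Exact rates at the fast end* (Section 4). Among kernels with a positive test, no rate lies strictly between $1$ and $\sqrt{\log T}$. Those that are analytic and of finite rank have exactly four rates. Fast rates occur even for universal kernels.

## 2 THE BALANCED-LAW FRAMEWORK

**Preliminaries: the game and its tests.** We use the protocol of Anonymous (2026). In each round the learner announces a law on $[0,1]$ and privately draws $p_t$ from it. Nature chooses $y_t$ knowing this law and all earlier rounds, but not $p_t$. Both are then revealed. The value is $V_T=\inf_{\rm learner}\sup_{\rm Nature}\mathbb E\|\mathbf S_T\|$.

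All kernels are continuous. A *test* is an element $f\in\mathcal H$, so $f(p)=\langle f,\phi(p)\rangle$, and its score is $S_f(t)=\langle f,\mathbf S_t\rangle$. The kernel is *smooth* if $\phi:[0,1]\to\mathcal H$ is $C^\infty$. A zero feature gives $V_T=0$, so we assume throughout that $\phi$ never vanishes. After rescaling $K$, we also assume $\|\phi\|\le1$, and $\|\phi'\|\le1$ in the smooth case. Asymptotic constants may depend on $K$.

**Definition 1 (Sign patterns).** A test $f$ is *positive* if $f>0$ on $[0,1]$. It has a *sign threshold* at $q$ if $(q-p)f(p)\ge0$ for all $p$. It has a *stable sign change* if it has exactly one zero $q$ in $[0,1]$, with $q\in(0,1)$ and $f'(q)<0$. We say that $K$ has a stable sign change if some test does. The endpoints are *aligned* if $\phi(1)$ is a positive multiple of $\phi(0)$.

A positive test exists if $K>0$ pointwise, if $\mathcal H$ contains the constants, or if $K$ is universal. We use three known facts.

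- **(F1)** $V_T\le\sqrt T/2$ (Vovk, 2007).
- **(F2)** A smooth kernel with a stable sign change has $V_T=\Theta(\sqrt T)$ (Anonymous, 2026, Theorem 4(ii)).
- **(F3)** $V_T\ge\frac12\min_p\|\phi(p)\|$, and aligned endpoints give $V_T=\Theta(1)$ (Anonymous, 2026, Lemma E.7).

**Definition 2 (Balanced law).** Fix $T$, a mean $q\in[0,1]$ and $R\ge1$. The law $\nu$ of a random forecast $P$ is *$R$-balanced at $q$* if

$$\big\|\mathbb E_\nu[(q-P)\phi(P)]\big\|\le R/T\tag{2}$$

and every test $d$ with $\|d\|\le1$ satisfies

$$q(1-q)\,\mathbb E_\nu[d(P)^2]\le R\,\mathbb E_\nu\big[|q-P|\,|d(P)|\big]+R^2/T.\tag{3}$$

Let $R_T$ be the infimum of those $R\ge1$ for which every mean has an $R$-balanced law.

Both conditions are convex in $\nu$ and weaken as $R$ grows. Condition (2) limits the accumulated bias. Condition (3) compares the noise in direction $d$ with the drift obtainable by reweighting $\nu$. Since $d^2\le|d|$, it holds whenever $q(1-q)\le R|q-p|$ on the support of $\nu$.

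**Theorem 1 (Balance is necessary).** *If $K$ has a positive test, then $V_T=\Omega(R_T)$.*

Nature plays i.i.d. outcomes until the error is large and then freezes it. The average forecast law of a good learner must then be balanced. The full proof is in Appendix B.1.

For the converse, one law must handle a whole interval of means.

**Definition 3 (Served interval).** An interval $I$ is *$R$-served* if there is a law $\nu$, $R$-balanced at some $c$, such that either

(a) $I\subseteq[c-1/T,c+1/T]$; or

(b) for some $0<r\le c(1-c)$, we have $I\subseteq[c-r/2,c+r/2]$ and $\nu$ is supported on $\{|p-c|\ge r\}$.

**Proposition 1 (A small cover is sufficient).** *Let $T\ge3$. Suppose that $m$ $R$-served intervals cover $[1/T,1-1/T]$, and that every feature is within $1/T$ of a fixed subspace of dimension $n\ge1$. Then $V_T\le Cmn^{5/2}R\log T$ for an absolute constant $C$.*

The learner runs one controller per interval. Each controller reweights its law to push the coordinates of the error toward zero in a suitable basis (Appendix B.2).

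## 3 TIGHT RATES FOR SMOOTH KERNELS

**Theorem 2 (The rate of a smooth kernel).** *If $K$ is smooth and has no stable sign change, then $V_T\le T^{o(1)}R_T$. If $K$ also has a positive test, then $V_T=T^{o(1)}R_T$.*

*Proof sketch; full proof in Appendix C.1.* Smoothness allows $n=T^{o(1)}$ in Proposition 1, so we need a cover of size $T^{o(1)}$. If none exists, duality gives many certificates of infeasibility, each valid outside a short window. By pigeonhole, two of them resemble the same monomial at the scale of their distance. Adding them repairs both windows. The sum either has a stable sign change or shows that some mean has no balanced law, and both are contradictions. □

**Theorem 3 (Gap theorem).** *Let $K$ be smooth, of any rank. If $K$ has a stable sign change, then $V_T=\Theta(\sqrt T)$. Otherwise $R_T=O(T^{1/5})$, and so*

$$V_T\le T^{1/5+o(1)}.$$

This theorem needs no positive test. The exponent comes from counting zeros. Without a stable sign change, a test that is positive before a window of width $x$ and negative after it has three zeros inside. It therefore has size $O(x^3)$ there. By duality, the learner can obtain a correcting drift $x$ at a bias of $O(x^4)$ per round. Balancing $1/x$ against $x^4T$ gives $T^{1/5}$ (Appendix C.2).

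**Theorem 4 (Attainable exponents).** *For each $\alpha\in(0,1/5]$, some smooth rank-two kernel has $V_T=T^{\alpha+o(1)}$. For each $\alpha\in(0,1/2)$, some continuous rank-two kernel does.*

The constructions are in Appendix D. With (F1)–(F3) and Theorem 3, they show that the values of $\limsup_T\log V_T/\log T$ are exactly $[0,1/5]\cup\{1/2\}$ for smooth kernels, and exactly $[0,1/2]$ for continuous kernels.

## 4 TIGHT RATES AT THE FAST END

Exponents do not distinguish bounded from logarithmic error. At this finer scale there is a second gap, which needs no smoothness.

**Theorem 5 (Bounded error).** *Suppose $K$ has a positive test. If its endpoints are aligned, then $V_T=\Theta(1)$. Otherwise $V_T=\Omega(\sqrt{\log T})$.*

Call $K$ *analytic of finite rank* if $\mathcal H$ is spanned by finitely many functions analytic near $[0,1]$. This covers every finite family of polynomial or trigonometric tests.

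**Theorem 6 (Four rates).** *Let $K$ be analytic of finite rank with a positive test. Its rate is given by the first row below whose condition holds.*

| Condition | $V_T$ | Example $h(z)$ |
|---|---|---|
| The endpoints are aligned | $\Theta(1)$ | $z^2$ |
| No nonzero test has a sign threshold in $(0,1)$ | $\Theta(\sqrt{\log T})$ | $4z^3-3z$ |
| No test has a stable sign change | $\Theta(\log T)$ | $z(4z^2-3)^2$ |
| Some test has a stable sign change | $\Theta(\sqrt T)$ | $z$ |

The examples have features $(1,h(2p-1))$. The new rate $\sqrt{\log T}$ arises because random outcomes occasionally imitate, for about $\log T$ rounds, an adversary who sees the forecast.

For the kernel $(1+\cos3\pi(p-q))/2$, Anonymous (2026, Corollary H.1) showed that the rate is unbounded and $O(\log T)$. Its tests have period $2/3$, so a test with an interior sign threshold vanishes on an interval and is zero. Its rate is therefore $\Theta(\sqrt{\log T})$.

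One might suspect that fast rates require a kernel that overlooks some miscalibration. A *universal* kernel, whose tests are dense in $C[0,1]$, overlooks none.

**Corollary 1 (Universal kernels).** *Every universal kernel has $V_T=\Omega(\sqrt{\log T})$. For every function $w(T)\to\infty$, some smooth universal kernel has $V_T=O(w(T)\sqrt{\log T})$.*

Appendix E proves the results of this section.

**What remains open.** Our new lower bounds use a positive test and an adaptive Nature. The upper bounds pass through a minimax argument and are not claimed to be efficient. For nonsmooth kernels we determine the possible exponents but give no formula for an individual kernel.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

## A Additional related work

**Lower bounds.** Early stopping is due to Qiao & Valiant (2021). Qiao & Zheng (2024) combine it with fair bits and view the learner as controlling a random walk. Ji & Gu (2026) use a stopped second-moment identity for the constant test. Theorem 1 applies these ideas to all tests at once. Freezing the score of a nonnegative test also appears in Anonymous (2026, Lemma F.1). The proof of Theorem 5 adapts Vovk's (2007) argument against visible forecasts.

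**Upper bounds.** Letting Nature announce its mean is Hart's minimax argument, reported by Foster & Vohra (1998). Sign thresholds, stable sign changes and cancellation covers come from Anonymous (2026), which also uses the hyperbolic-cosine potential of Appendix B.2. Perchet & Mannor (2013) give conditions for fast and slow rates in Blackwell approachability.

## B The balanced-law framework

### B.1 Proof of Theorem 1

**Lemma B.1 (Freezing).** *Suppose $K$ has a positive test. There are a learner and a number $B$ with $1\le B=O(V_T)$ such that $\mathbb E\|\mathbf S_\tau\|\le B$ for i.i.d. outcomes of any mean and every stopping time $\tau\le T$.*

*Proof.* Take a learner that guarantees $V_T+1$, and a unit test $e\ge\mu>0$. At time $\tau$, let $f$ be the unit vector in the direction of $\mathbf S_\tau$ (any unit vector if $\mathbf S_\tau=0$). The tests $e/\mu\pm f$ are nonnegative and have norm at most $1+1/\mu$. One of them has a score of magnitude at least $\|\mathbf S_\tau\|$.

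Nature continues with all ones if that score is nonnegative, and with all zeros otherwise. Its magnitude cannot decrease, so $\|\mathbf S_\tau\|\le(1+1/\mu)\|\mathbf S_T\|$. Take $B=(1+1/\mu)(V_T+1)$, which is $O(V_T)$ by (F3). □

Play i.i.d. outcomes of mean $q$ against this learner. Let $\tau$ be the first time that $\|\mathbf S_t\|\ge2B$, or $T$ if there is none. Markov's inequality gives $\mathbb E\tau\ge T/2$. Define

$$\nu(\cdot)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{t\le\tau}\mathbf 1\{p_t\in\cdot\}.$$

Since $\mathbb E\mathbf S_\tau=\mathbb E\tau\cdot\mathbb E_\nu[(q-P)\phi(P)]$, the left side of (2) is at most $2B/T$. For $\|d\|\le1$, summing the increments of $S_d^2$ gives

$$9B^2\ge\mathbb E[S_d(\tau)^2]\ge\mathbb E\tau\cdot\mathbb E_\nu\big[q(1-q)d(P)^2-4B|q-P||d(P)|\big].$$

So $\nu$ is $5B$-balanced at $q$, and $R_T\le5B$. □

### B.2 Proof of Proposition 1

In the *announced game*, Nature first announces a mean $q_t$. The learner then picks $p_t$, and $y_t\sim\mathrm{Bernoulli}(q_t)$ is drawn independently.

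**Lemma B.2.** *Any bound on $\mathbb E\|\mathbf S_T\|$ that a learner guarantees in the announced game also bounds $V_T$.*

*Proof.* Put $U_0(x)=\|x\|$ and

$$U_{k+1}(x)=\min_\nu\max_y\mathbb E_\nu U_k\big(x+(y-P)\phi(P)\big)=\max_q\min_p\mathbb E_{Y\sim q}U_k\big(x+(Y-p)\phi(p)\big).$$

The equality is Sion's (1958) minimax theorem. Each $U_k$ is 1-Lipschitz. Nearly optimal choices can therefore be taken constant on a fine countable Borel partition of $\mathcal H$, which makes them measurable. The minimizers show $V_T\le U_T(0)$. The maximizers show that no learner in the announced game guarantees less than $U_T(0)$. □

We work in the announced game. Projecting the features onto the given subspace $E$ changes the error by at most 1. If $q_t\notin[1/T,1-1/T]$, predict the nearer endpoint, at a total expected cost of at most 1. Assign every other round to a served interval containing $q_t$. It suffices to bound the expected projected error of one interval by $O(n^{5/2}R\log T)$. Let $c$ and $\nu$ be as in Definition 3.

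**A basis and its controls.** Consider the seminorm $\|d\|_\nu=\mathbb E_\nu|c-P||d(P)|$ on $E$. John's ellipsoid theorem gives a positive semidefinite $\Lambda$ with $\|\Lambda d\|\le\|d\|_\nu\le\sqrt n\|\Lambda d\|$. Let $d_1,\dots,d_n$ be an orthonormal eigenbasis, with eigenvalues $a_i\le1$.

The functional $(c-\cdot)d\mapsto\langle\Lambda d,d_i\rangle$ has norm at most one on a subspace of $L^1(\nu)$. By Hahn–Banach, there are functions $m_i$ with $|m_i|\le1$ and

$$\mathbb E_\nu[m_i(P)(c-P)d_j(P)]=a_i\mathbf 1\{i=j\}.$$

**The strategy.** Keep counters $X_1,\dots,X_n$, initially zero. Given the mean $q$, put $w=1$ in case (a), and $w(p)=(c-p)/(q-p)\in[2/3,2]$ in case (b). Draw the forecast from

$$Z^{-1}\Big(1-\frac1{2n}\sum_i\operatorname{sgn}(X_i)m_i(p)\Big)w(p)\,\nu(dp).$$

The normalizer $Z$ lies in $[1/3,3]$, so the density with respect to $\nu$ is at most 9. By (2), the conditional mean of $(y-p)d_i(p)$ is

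$$b_i-\frac{\operatorname{sgn}(X_i)a_i}{2nZ},\qquad\text{where }|b_i|\le4R/T.$$

Add $\Delta_i=(y-p)d_i(p)-b_i$ to $X_i$.

**The potential.** In both cases $\mathbb E[(y-p)^2\mid p]\le2c(1-c)+2|c-p|+2/T$. With (3) and $\|d_i\|_\nu\le\sqrt n\,a_i$, this gives

$$\mathbb E\Delta_i^2\le104\,(R\sqrt n\,a_i+R^2/T).$$

Let $\eta=1/(624n^{3/2}R)$ and $\Phi=\cosh(\eta X_i)$. For $|u|\le1$ we have $\cosh(x+u)\le\cosh x+u\sinh x+u^2\cosh x$. So the conditional expected increment of $\Phi$ is at most

$$-\frac{\eta a_i}{6n}|\sinh\eta X_i|+\Big(\frac{\eta a_i}{6n}+\frac1T\Big)\Phi\le1+\frac\Phi T.$$

At time $T$ this yields $\mathbb E\Phi\le e(T+1)$, and hence $\mathbb E|X_i|\le\eta^{-1}\log(2e(T+1))$. The $i$th coordinate of the interval's error differs from $X_i$ by at most $4R$. Summing over $i$ completes the proof. □

## C Smooth kernels

### C.1 Proof of Theorem 2

**Lemma C.1.** *If all distances between distinct points of a finite set $X\subset\mathbb R$ lie in $k$ intervals of the form $[2^i,2^{i+1})$, then $|X|\le2^k$.*

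*Proof.* Bisect the convex hull of $X$. Neither half contains a distance from the highest interval, so induction applies. □

**Lemma C.2 (Covering).** *Let $K$ be smooth with no stable sign change, and fix an integer $D\ge2$. For large $T$, the interval $[1/T,1-1/T]$ is covered by $O(T^{3/D}(\log T)^{D+1})$ intervals that are $2^{D+8}R_T$-served.*

*Proof.* Put $R=2R_T$, $A=2^{D+6}$, $R'=2AR$ and $\sigma=R'/T$. Every mean has an $R$-balanced law. Constants in this proof may depend on $D$.

**Step 1: Reduction to separated points.** For $c\in[1/T,1-1/T]$, consider the radii $r=2^j/T\le c(1-c)$ with integer $j\ge0$. Let $\rho(c)$ be the largest one for which some $R'$-balanced law at $c$ is supported on $\{|p-c|\ge r\}$. If there is none, put $\rho(c)=1/T$. In either case $[c-\rho(c)/2,c+\rho(c)/2]$ is $R'$-served.

Partition $[1/T,1-1/T]$ into $O(T^{3/D})$ cells. Each cell has length at most $T^{-3/D}$, and at most half the minimum of $q(1-q)$ on that cell. Fix a cell and one of the $O(\log T)$ values $r$. We will show that every $2r$-separated set $X$ of points in the cell with $\rho=r$ has size $O((\log T)^D)$.

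This suffices. The served intervals of a maximal $r/2$-separated set of such points cover all such points, and taking every fourth point of that set gives a $2r$-separated set.

**Step 2: Certificates.** Assume $|X|\ge2$, let $c\in X$, and put $v=c(1-c)$. Then $2r\le v$, so no $R'$-balanced law at $c$ is supported on $\{|p-c|\ge2r\}$.

A law is $R'$-balanced exactly when it gives mean at most $\sigma$ to each function $(c-p)f(p)$ and $v\,d(p)^2/R'-|c-p||d(p)|$, with $f,d$ in the unit ball. Apply Sion's theorem to the convex hull of these functions. We obtain tests $f,d_1,d_2,\dots$ in the unit ball and finitely many weights $\theta_i\ge0$, with $\sum_i\theta_i\le1$, such that

$$(c-p)f(p)+\sum_i\theta_i\Big[\frac{v\,d_i(p)^2}{R'}-|c-p||d_i(p)|\Big]\ge\sigma\qquad(|p-c|\ge2r).\tag{C.1}$$

**Step 3: Two similar certificates.** For $0\le k<D$, let $b_k$ be $|f^{(k)}(c)|/k!$ rounded down to a power of two. Set $b_k=0$ instead if this number is below $T^{-3}$. The derivatives are uniformly bounded, so there are $O((\log T)^D)$ possible *types* $(b_k)$.

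Fix a large constant $M=M(D)$. Call a length $L$ *bad* for a type if two nonzero terms $b_jL^j$ and $b_kL^k$, with $j\ne k$, are within a factor $M$. The bad lengths lie in $O(1)$ dyadic intervals.

Suppose $|X|$ exceeds a large multiple of $(\log T)^D$. By Lemma C.1, there are points $c<\tilde c$ in $X$ of the same type whose distance $L\ge2r$ is not bad. Mark the objects belonging to $\tilde c$ with tildes, and put $W=[c-L,\tilde c+L]\subseteq[0,1]$.

One Taylor term dominates at scale $L$, and $L^D\le T^{-3}$. Thus, in $C^1([-1,2])$,

$$\begin{aligned}f(c+Lz)&=a\,(\pm z^k+e(z))+O(T^{-3}),\\ \tilde f(c+Lz)&=\tilde a\,(\pm(z-1)^k+\tilde e(z))+O(T^{-3}).\end{aligned}\tag{C.2}$$

Here $k<D$ and $0\le a/2\le\tilde a\le2a$. For large $M$, the functions $e,\tilde e$ and their derivatives are at most $2^{-D-4}$ in magnitude. If all $b_k$ vanish, take $a=\tilde a=0$.

**Step 4: Moving the mean.** Discard every $d_i$ with $v|d_i(c)|<R'L/2$. Such a test is 1-Lipschitz, so $v|d_i(p)|\le R'|c-p|$ whenever $|p-c|\ge L$. Its bracket is nonpositive there, and (C.1) remains true for $|p-c|\ge L$. Over the remaining tests, define

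$$N=\sum_i\theta_i\,v\,d_i(c)^2/R'.$$

Since $d(p)^2\le d(c)^2+2|c-p||d(p)|$ and $2v\le R'$, (C.1) gives

$$(c-p)f(p)\ge\sigma-N\qquad(|p-c|\ge L).\tag{C.3}$$

For $q\in[c,\tilde c]$, set

$$G_q(p)=(q-p)f(p)+\sum_i\theta_i\Big[\frac{Av\,d_i(p)^2}{R'}-|q-p||d_i(p)|\Big].$$

This function has three properties.

(i) *$G_q\ge\sigma/2$ outside $W$.* Multiply (C.1) by $(q-p)/(c-p)\in[1/2,2]$.

(ii) *$G_q(p)\ge(q-p)f(p)+(2^{D+3}+2)N$ on $W$.* Each remaining test has $|d_i(c)|\ge4L$, so $|d_i(p)|\ge|d_i(c)|/2$ on $W$. Also $|q-p|\le2L\le8v|d_i(p)|/R'$. Its bracket is therefore at least $(A-8)v\,d_i(c)^2/(4R')$.

(iii) *Every $R$-balanced law at $q$ gives $G_q$ mean at most $\sigma/8$.* The choice of cells gives $Av/R'=v/(2R)\le q(1-q)/R$. So (2) and (3) bound the mean by $2R/T=\sigma/A$.

By symmetry, (C.3) and (i)–(iii) also hold for $\tilde c$.

**Step 5: The contradiction.** Suppose first that $N\ge\sigma/2$ and $La\le4N$. By (C.2), $|(c-p)f(p)|\le(2^{D+3}+1)N$ on $W$. Then (i) and (ii) give $G_c\ge\sigma/2$ everywhere, contradicting (iii).

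So either $N<\sigma/2$, or $La>4N\ge2\sigma$. In the first case, (C.3) gives $(c-p)f(p)>\sigma/2$ at $p=c\pm L$. In the second, this product has magnitude at least $La/2>2N$ at these points, and (C.3) forces it to be positive. In both cases

$$f(c-L)>0>f(c+L)\qquad\text{and}\qquad a\ge\sigma/4\ge1/(4T).$$

The $O(T^{-3})$ terms in (C.2) are thus negligible, $k$ is odd, and the sign is negative. The same holds for $\tilde f$.

The function $-z^k-(\tilde a/a)(z-1)^k$ has derivative at most $-2^{-D}$. It is at least $1/2$ at $z=0$ and equals $-1$ at $z=1$. By (C.2), $f+\tilde f$ therefore has negative derivative throughout $W$, and a zero $q\in(c,\tilde c)$.

If $N$ and $\tilde N$ are both below $\sigma/2$, then (C.3) makes $f$ and $\tilde f$ positive to the left of $W$ and negative to its right. So $f+\tilde f$ has a stable sign change, a contradiction.

Otherwise, since $(q-p)(f+\tilde f)(p)\ge0$ on $W$, properties (i) and (ii) give $G_q+\tilde G_q\ge\sigma/2$ everywhere. By (iii), some law gives this function mean at most $\sigma/4$. This is again a contradiction. □

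*Proof of Theorem 2.* Taylor polynomials of degree $D-1$ on $O(T^{1/D})$ pieces approximate $\phi$ within $1/T$. Their coefficients span a space of dimension $n=O(T^{1/D})$. Lemma C.2 and Proposition 1 give $V_T=O(T^{6/D}R_T)$ for every $D$. Theorem 1 gives the lower bound. □

### C.2 Proof of Theorem 3

For $q\in[0,1]$ and $0<x\le1$, let

$$F_+=[0,\max\{q-x,0\}],\qquad F_-=[\min\{q+x,1\},1],\qquad F=F_+\cup F_-.$$

Put $s=\pm1$ on $F_\pm$. A test *separates at $(q,x)$* if $sf>0$ on $F$. Let $\omega(x)$ be the supremum of $|f(q)|$ over all $q$ and all tests with $\|f\|\le1$ that separate at $(q,x)$. Put $\omega(x)=0$ if there are none.

**Lemma C.3.** *For every $x\in(0,1]$, we have $R_T\le\max\{2/x,\ 2xT\omega(x)\}$.*

*Proof.* At $q\in\{0,1\}$ the point mass $\delta_q$ is 1-balanced, so let $0<q<1$. Note that $q(1-q)\le|q-p|/x$ on $F$.

Suppose no test separates. By Hahn–Banach, $\int s\phi\,d\mu=0$ for some probability measure $\mu$ on $F$. The law proportional to $\mu(dp)/|q-p|$ has zero bias and is $(1/x)$-balanced.

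Now suppose some test separates. Every $f$ with $sf\ge0$ on $F$ is then a limit of separating tests, so $|f(q)|\le\omega(x)\|f\|$. By cone duality, both $\phi(q)$ and $-\phi(q)$ are within $\omega(x)$ of the closed convex cone generated by $s\phi$. For any $\omega'>\omega(x)$, choose finite measures $\mu_\pm$ on $F$ with

$$\Big\|\int s\phi\,d\mu_\pm\mp\phi(q)\Big\|\le\omega'.$$

Put $\bar\nu=\delta_q+x(\mu_++\mu_-)/|q-p|$. Then $\|\int(q-p)\phi\,d\bar\nu\|\le2x\omega'$. For $\|d\|\le1$ we have $d(q)^2\le|d(q)|\le\int|d|\,d\mu_++\omega'$, and hence

$$q(1-q)\int d^2\,d\bar\nu\le\frac2x\int|q-p||d|\,d\bar\nu+\omega'.$$

The mass of $\bar\nu$ is at least one, so normalizing preserves both inequalities. The resulting law is $R$-balanced for $R=\max\{2/x,2xT\omega'\}$, because $R^2\ge T\omega'$. □

Suppose $K$ is smooth with no stable sign change, and let $f$ separate at $(q,x)$. Then $f(0)>0>f(1)$. If $f$ had fewer than three zeros counted with multiplicity, it would have exactly one, a simple zero, which would be a stable sign change. So $f$ has three zeros within $x$ of $q$. The interpolation remainder formula gives

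$$|f(q)|\le\frac{x^3}{6}\max_{|p-q|\le x}|f'''(p)|.\tag{C.4}$$

Thus $\omega(x)=O(x^3)$, and $x=T^{-1/5}$ gives $R_T=O(T^{1/5})$. Theorem 2 and (F2) finish the proof. □

## D Attainable exponents

Both constructions use features proportional to $(1,h(p))$. Let $\nu$ be $R$-balanced at $q$, and put $v=q(1-q)$. Apply (3) to a constant test and (2) to $h(q)-h$. This gives

$$v\le C\big(R\,\mathbb E_\nu|P-q|+R^2/T\big),\qquad \mathbb E_\nu[(P-q)(h(P)-h(q))]\le CR/T.\tag{D.1}$$

### D.1 Smooth kernels

Write $\alpha=1/(5+\beta)$ with $\beta\ge0$.

**One step.** Fix smooth functions $\chi,b:[0,\infty)\to[0,1]$. Let $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/4,\infty)$. Let $b=1$ outside $(1/4,3/4)$ and $b(1/2)=0$. For $0<w\le1/16$, define an odd function by

$$H_w(z)=\chi(z)(z^3-w^2z)+(1-\chi(z))\big(\tfrac{w^3}4+(1-\tfrac{w^3}4)b(z)\big)\qquad(z\ge0).$$

Its derivatives are bounded independently of $w$, and $|H_w|\le1$. It equals 1 for $z\ge3/4$ and is at least $w^3/4$ for $z\ge2w$.

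Every level in $[-1,1]$ is attained at two points of $[-1,1]$ at least $w$ apart. Indeed, $H_w(w/\sqrt3)<-w^3/4$, so levels of magnitude at most $w^3/4$ are attained in $[w/\sqrt3,2w]$ and in its reflection. Levels in $[w^3/4,1]$ are attained in $[0,1/4]$ and in $[1/2,3/4]$. Negative levels follow by symmetry.

**The kernel.** For $j\ge1$, let $q_j$ and $r_j$ be the midpoint and half-length of $J_j=[1/(j+1),1/j]$. Set

$$w_j=2^{-j-3},\qquad a_j=2^{-\beta j-\sqrt j},\qquad h(p)=\sum_ja_jH_{w_j}\big((p-q_j)/r_j\big).$$

For each $k\ge1$, the $k$th derivative of $h$ on $J_j$ is $O(a_jj^{2k})$, which tends to zero. So $h$ is smooth on $[0,1]$. The level $h(0)$ is attained only at 0. Every other attained level occurs at two points of some $J_j$ at least $w_jr_j$ apart. Hence there is no stable sign change, and $V_T=T^{o(1)}R_T$ by Theorem 2.

**Upper bound.** The zeros of a test separating at $(q,x)$ form a level set of $h$ lying within $x$ of $q$. So this window meets some $J_j$ with $w_jr_j\le2x$. The least index $j_0$ with $w_{j_0}r_{j_0}\le2x$ satisfies $2^{-j_0}=x^{1-o(1)}$. For small $x$ the window lies in $[0,1/(j_0-1)]$, where $|h'''|\le x^{\beta-o(1)}$.

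By (C.4), $\omega(x)\le x^{3+\beta-o(1)}$. Lemma C.3 with $x=T^{-\alpha}$ gives $R_T\le T^{\alpha+o(1)}$.

**Lower bound.** Put $x_j=2w_jr_j$ and $\gamma_j=a_jw_j^3/4$. If $|p-q_j|\ge x_j$, then $h(p)-h(q_j)$ has the sign of $p-q_j$ and magnitude at least $\gamma_j$. Otherwise its magnitude is at most $24\gamma_j$. So for all $p$,

$$(p-q_j)(h(p)-h(q_j))\ge\gamma_j(|p-q_j|-25x_j).$$

Apply (D.1) at $q_j$, where $v=\Theta(1/j)$. It gives $R_T=\Omega(\min\{v/x_j,\sqrt{v\gamma_jT}\})$. Choosing $j=\lceil\alpha\log_2T\rceil$ yields $R_T\ge T^{\alpha-o(1)}$. □

### D.2 Continuous kernels

Let $\zeta=1/\alpha-2>0$. Put $h(1/2)=0$ and

$$h(1/2\pm z)=\pm z^\zeta\exp\big(\sin(8\pi\zeta\log2z)\big)\qquad(0<z\le1/2).$$

At $q=1/2$ we have $(p-q)h(p)\ge|p-q|^{1+\zeta}/e$. By (D.1) and Jensen's inequality, $R_T=\Omega(T^\alpha)$. Theorem 1 gives the same bound for $V_T$.

For the upper bound, let $x=T^{-\alpha}$. The uniform law on $1/2\pm2x$ has bias $O(x^{1+\zeta})=O(T^{\alpha-1})$. It shows that $[1/2-x,1/2+x]$ is $O(T^\alpha)$-served.

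Next take $c=1/2+z_0<1$ with $z_0\ge x$. In the variable $t=\log2z$, the function $\log h$ equals $\zeta t+\sin(8\pi\zeta t)$ up to a constant. The sine has period $\lambda=1/(4\zeta)$. Put $t_0=\log2z_0$.

- If $t_0\le-2\lambda$, the level $\zeta t_0$ is attained in $[t_0-2\lambda,t_0-\lambda]$ and in $[t_0+\lambda,t_0+2\lambda]$.
- Otherwise, the level 0 is attained in $[t_0-2\lambda,t_0-\lambda]$ and at $t=0$.

So there are $\ell<c<u$ with equal features and a constant $\kappa\in(0,1)$ such that $c-\ell\ge\kappa z_0$, and either $u-c\ge\kappa z_0$ or $u=1$. The law on $\{\ell,u\}$ with mean $c$ has zero bias and is $O(1/x)$-balanced. It satisfies Definition 3(b) with $r=\min\{\kappa z_0,c(1-c)\}$.

By symmetry, $O(\log T)$ served intervals cover $[1/T,1-1/T]$. Proposition 1 gives $V_T=O(T^\alpha\log^2T)$, which completes the proof of Theorem 4. □

## E Logarithmic and sublogarithmic rates

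### E.1 Proof of Theorem 5

Aligned endpoints are covered by (F3). Otherwise $\phi(0)/\|\phi(0)\|-\phi(1)/\|\phi(1)\|$ is positive at 0 and negative at 1. Normalize it to a unit test $g$. Choose $0<\delta\le1/2$ so that $\|\phi\|\ge\delta$, $g\ge\delta$ on $[0,\delta]$, and $g\le-\delta$ on $[1-\delta,1]$.

Play fair bits in blocks of length $m=\lfloor\frac12\log_2T\rfloor$, and put $a=\delta^2\sqrt m/2$. Let $Z$ be the error accumulated within the current block. Call an outcome *on target* if it equals $\mathbf 1\{\langle Z+ag,\phi(p_t)\rangle\ge0\}$.

While $\|Z\|<a\delta$, an on-target outcome has $|y_t-p_t|\ge\delta$ and raises $\|Z+ag\|^2$ by at least $\delta^4$. Since $m\delta^4=4a^2$, a block of on-target outcomes must reach $\|Z\|\ge a\delta$. Then $\|\mathbf S_t\|\ge a\delta/2$ at some time.

Each block is on target with conditional probability $2^{-m}$, so some block is on target with probability $1-o(1)$. Apply Lemma B.1 to the first time that $\|\mathbf S_t\|\ge a\delta/2$. □

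### E.2 The third row of Theorem 6

**Lower bound.** Let $f\ne0$ have a sign threshold at $q\in(0,1)$. Its zeros are finite in number. Since the endpoints are not aligned, some test $g$ is nonzero at all these zeros and has $g(0)>0>g(1)$. Take $y(p)=\mathbf 1\{g(p)>0\}$ as the target outcome. There are an open neighborhood $U$ of the zeros and a constant $\kappa>0$ with

$$(y(p)-p)g(p)\ge\kappa\ \text{ on }U,\qquad(q-p)f(p)\ge\kappa\ \text{ off }U.$$

Play i.i.d. outcomes of mean $q$ against the learner of Lemma B.1. We may assume $B\le\log T$. Since $\mathbb ES_f(T)\le\|f\|B$, with probability $1-o(1)$ fewer than $\sqrt T$ forecasts lie outside $U$.

Use blocks of length $m=\Theta(\log T)$ with $\min\{q,1-q\}^m\ge T^{-1/3}$. With probability $1-o(1)$, more than $\sqrt T$ blocks are on target. One of them has all its forecasts in $U$ and changes $S_g$ by at least $\kappa m$. Stopping when $|S_g|\ge\kappa m/2$ gives $B=\Omega(\log T)$.

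**Upper bound.** We use Proposition E.3 of Anonymous (2026). A *block relation* is an identity $\sum_{p\in L}a_p\phi(p)=\sum_{p\in L'}b_p\phi(p)\ne0$, with finite sets $L,L'$, positive coefficients and $\max L<\min L'$. Its interval is $(\max L,\min L')$, together with 0 or 1 when that point is an end of the interval. The proposition states that $V_T=O(\log T)$ if finitely many such intervals cover $[0,1]$.

We claim that for each $q\in[0,1]$ there is an $x$ such that no test separates at $(q,x)$. Suppose not. A limit of unit separating tests as $x\to0$ gives $f\ne0$ with a sign threshold at $q$ and $f(q)=0$. Fix $x$ so that $q$ is the only zero of $f$ within distance $x$. Choose $g$ separating at $(q,x)$, perturbed if necessary so that $g(q)\ne0$.

By analyticity, $f/g$ is strictly monotone on a neighborhood of $q$ in $[0,1]$, with nonzero derivative except possibly at $q$. For small $\epsilon>0$, the test $f+\epsilon g$ separates and all its zeros lie in this neighborhood. They solve $f/g=-\epsilon$, so there is exactly one and it is simple. This stable sign change proves the claim.

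Hence $0\in\operatorname{conv}(\phi(F_+)\cup-\phi(F_-))$. The positive test forces both sides of the resulting relation to be nonzero. This is a block relation whose interval contains $q$, and compactness gives a finite cover. □

### E.3 The second row of Theorem 6

The lower bound is Theorem 5. For the upper bound we use the announced game and treat classes of means separately. Let $n=\dim\mathcal H$.

Consider a set $F=[0,\ell]\cup[u,1]$ with $\ell<u$. Put $s=1$ on its left part, $s=-1$ on its right part, and $\psi=s\phi$. Forecasting $p\in F$ adds $\xi\psi(p)$ to the error, where $\xi=s(p)(y-p)\in[-1,1]$.

**Lemma E.1.** *Let $I\subset(0,1)$ and $\eta\ge\eta_0>0$. Suppose that $\mathbb Ee^{-\eta\xi}\le1$ for all $p\in F$ and all means in $I$. Suppose also that $\operatorname{conv}\psi(F)$ contains the ball of radius $e^{-N\eta}$ about zero, where $N\ge0$. Then the learner can keep the expected error from the rounds assigned to $I$ at $O(1+\sqrt{\log T/\eta})$. The constant depends only on $n$, $N$ and $\eta_0$.*

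*Proof.* Apply Carathéodory's theorem to the $2n$ vertices of an inscribed cross-polytope. This gives $Q\subset F$ with $|Q|\le2n(n+1)$ such that $\operatorname{conv}\psi(Q)$ contains the ball of radius $\epsilon=e^{-N\eta}/\sqrt n$.

Fix $M\ge3$. A *run at $p$* repeats the forecast $p$ until the sum $\Xi$ of the values $\xi$ leaves $(-M,1)$. It *fails* if $\Xi\le-M$. Since $e^{-\eta\Xi}$ is a supermartingale, this has probability at most $e^{-\eta M}$. Runs at 0 and 1 never fail.

The learner records the error of its completed runs as $X+\sum_{p\in Q}u_p\psi(p)$. The vector $X$ and the reserves $u_p\in[0,3]$ start at zero. It repeats the following step.

1. Suppose $\langle X,\psi(p)\rangle\le-2$ for some $p\in F$. By continuity we can choose such a $p$ so that either equality holds or $p\in\{0,1\}$. Perform a run at $p$ and add $\Xi\psi(p)$ to $X$.

2. Otherwise, perform a run at each $p\in Q$ with $u_p<1$. After a success, add $\Xi$ to $u_p$. After a failure, add $\Xi\psi(p)$ to $X$ and end the step. If no run fails, write $-\epsilon X/\|X\|=\sum_pb_p\psi(p)$ with convex weights $b_p$, reading the left side as zero if $X=0$. Add this vector to $X$ and subtract $b_p$ from each $u_p$.

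A step without failure either lowers $\|X\|^2$ by at least $\epsilon$ or ends with $\|X\|\le1$. A failure occurs only where $\langle X,\psi(p)\rangle\ge-2$, so it raises $\|X\|^2$ by at most $(M+3)^2$.

Put $\lambda=\eta M/(2(M+3)^2)$ and $\Phi=e^{\lambda\|X\|^2}$. After one step, the conditional mean of $\Phi$ is at most

$$\big(e^{-\lambda\epsilon}+|Q|e^{-\eta M/2}\big)\Phi+e^\lambda.$$

We have $\lambda\epsilon\ge\eta_0e^{-N\eta}/(8M\sqrt n)$. So the factor in parentheses is at most one for a large $M=M(n,N,\eta_0)$.

Each step either uses a round or removes one unit of total reserve, and the reserve added never exceeds the number of rounds. So at most $2T+1$ steps begin by time $T$. To complete them, extend the game past time $T$ with a fixed mean in $I$. The expected maximum of $\Phi$ over these steps is at most $(2T+2)^2e^\lambda$. Jensen's inequality gives

$$\mathbb E\max\|X\|\le\sqrt{1+2\lambda^{-1}\log(2T+2)}.$$

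The reserves and the unfinished run contribute at most $3|Q|+M$. □

Now assume that no nonzero test has a sign threshold in $(0,1)$.

**Interior means.** Fix $q_0\in(0,1)$. By compactness of the unit sphere, there is a small $x>0$ such that no nonzero test has $sf\ge0$ on $F=[0,q_0-x]\cup[q_0+x,1]$. So $\operatorname{conv}\psi(F)$ contains a ball about zero.

For means within $x/2$ of $q_0$ we have $\mathbb E\xi\ge x/2$, and $\eta=x/2$ gives $\mathbb Ee^{-\eta\xi}\le1$. Finitely many such classes cover any compact subinterval of $(0,1)$, at a total cost of $O(\sqrt{\log T})$.

**Means near 1.** We claim that for some $\delta>0$, no nonzero test is nonnegative on $[0,1-\delta]$ and nonpositive near 1. Suppose not, and take unit counterexamples $f_j$ for $\delta=1/j$. Along a subsequence they converge to a unit test $f\ge0$. Let $k$ be the order of vanishing of $f$ at 1.

Each $f_j$ is negative just before 1 and has a zero in $[1-1/j,1)$. For large $j$, Rolle's theorem allows $f_j$ at most $k$ zeros near 1, counted with multiplicity. So its order at 1 is less than $k$.

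Fix such a $j$ with $f>0$ on $[1-1/j,1)$. Then $f_j/f$ decreases to $-\infty$ near 1. For small $\epsilon>0$, the nonzero test $f+\epsilon f_j$ has an interior sign threshold. This contradiction proves the claim.

For small $\tau$, take

$$F=[0,1-\delta]\cup[1-\tau^3,1],\qquad I=[1-\tau,1-\tau^2],\qquad\eta=\tfrac12\log(1/\tau).$$

The largest ball about zero in $\operatorname{conv}\psi(F)$ has radius $\min_{\|f\|=1}\max_Fsf$, which is positive by the claim. As a function of $\tau$, this radius is definable in the structure $\mathbb R_{\rm an}$ of restricted analytic functions. A positive function definable there is bounded below by a power of $\tau$ near zero (van den Dries & Miller, 1996). So the radius is at least $e^{-N\eta}$ for a fixed $N$.

On the left part of $F$, we have $\mathbb Ee^{-\eta\xi}\le\tau^{\delta/2}+\tau^{1/2}$. On the right part, $\mathbb Ee^{-\eta\xi}\le e^{\eta\tau^3}-\tau^2/2$. Both are at most one for small $\tau$.

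Apply Lemma E.1 with $\tau_j=\tau_0^{2^j}$, for a small fixed $\tau_0$, until $\tau_j\le1/T$. These $O(\log\log T)$ classes cost

$$\sum_jO\big(1+\sqrt{2^{-j}\log T}\big)=O(\sqrt{\log T}).$$

For means above $1-1/T$, predict 1. Means near 0 are symmetric. Lemma B.2 completes the second row. The first and last rows are (F3) and (F2). □

### E.4 Proof of Corollary 1

A universal kernel has a positive test and its endpoints are not aligned, so Theorem 5 gives the lower bound.

Let $\mathcal C$ be the closed cone of continuous functions that have a sign threshold in $[0,1]$ and satisfy $f(0)\ge0\ge f(1)$. The constants meet $\mathcal C$ only in zero. Let $E$ be any finite-dimensional space with this property, $g$ a polynomial and $\delta>0$. We claim that adjoining $g+\delta\sin(\pi Np)$ preserves the property for all large integers $N$.

Suppose not. Then $f_N+a_N(g+\delta\sin\pi Np)\in\mathcal C$ for infinitely many $N$, with $f_N\in E$ and $\|f_N\|_\infty+|a_N|=1$. Pass to limits $f$ and $a$, and to a limiting threshold $q$. If $a=0$, then $f$ is a nonzero element of $E\cap\mathcal C$, which is impossible.

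If $a\ne0$, the oscillation forces $f+ag\ge|a|\delta$ on $[0,q)$ and $f+ag\le-|a|\delta$ on $(q,1]$. The sine vanishes at both endpoints, so also $(f+ag)(0)\ge0\ge(f+ag)(1)$. No continuous function has these properties, which proves the claim.

Start from $g_0=1$. Apply the claim with $\delta=1/k$ at stage $k$, along a list in which each rational polynomial occurs infinitely often. This gives analytic functions $g_k$ with dense span in $C[0,1]$. By Theorem 6, the features $(g_0,\dots,g_k)$ have value at most $C_k\sqrt{\log T}$ for $T\ge2$.

Choose increasing integers $T_k\ge2$ with $w(T)\ge C_k$ for $T\ge T_k$. Choose $0<\epsilon_k\le1$ with $\epsilon_k\|g_k\|_{C^k}\le2^{-k}/T_k$. The features $(\epsilon_kg_k)_{k\ge0}\in\ell_2$ define a smooth universal kernel.

For $T_k\le T<T_{k+1}$, use a nearly optimal learner for $(g_0,\dots,g_k)$. The weights $\epsilon_j$ only reduce the error in those coordinates, and the remaining coordinates contribute at most 1. Hence $V_T\le w(T)\sqrt{\log T}+1$. □
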